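# ATTAINABLE EFFICIENCIES IN EXPONENTIAL FAMILIES WITH INCIDENTAL NUISANCE PARAMETERS

Claude

*Autonomous unpublished manuscript*

We determine which asymptotic precisions, as functions of the individual nuisance sequence, can be attained in the Neyman–Scott problem. The model is a smooth exponential family in a nuisance parameter ranging over a compact convex set, and we assume a root-$n$ preliminary estimator and positive mixture information. Estimators need not be symmetric or asymptotically linear, but after studentization they must be asymptotically standard normal, uniformly in the nuisance sequence. A nondegenerate precision, slowly varying in the structural parameter, is attainable if and only if the nuisance sequence itself can be estimated with a weighted quadratic loss no larger than the gap between that precision and the conditional information.

There are two consequences. A single estimator attains the mixture bound for every sequence and also exploits serial structure, up to a bound that is sharp for every stationary ergodic nuisance process. For a real structural parameter and i.i.d. nuisance parameters, the typical sequences on which the mixture bound is beaten by a fixed amount have exponentially small probability, and the best exponent is a Wyner–Ziv rate distortion function.

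*Key words and phrases.* Neyman–Scott problem, conditional score, compound decision problem, superefficiency, rate distortion.

## 1. Introduction

This section states the problem, gives the results in rough form, and explains what they do and do not cover.

Let $X_1,\dots,X_n$ be independent with distributions $P_{\theta,\eta_1},\dots,P_{\theta,\eta_n}$. The parameter $\theta$, which lies in an open set $\Theta\subseteq\mathbb R^p$, is to be estimated. The sequence $\boldsymbol\eta=(\eta_1,\dots,\eta_n)\in\Lambda^n$ is unknown [Neyman and Scott (1948)]. We write $P^n_{\theta,\boldsymbol\eta}$ for the joint distribution. The customary standard of efficiency comes from the mixture model of Kiefer and Wolfowitz (1956), where the $\eta_i$ are drawn independently from an unknown distribution $\Gamma$.

Pfanzagl (1993) showed that this standard is not a bound for individual sequences: an estimator may meet it for almost all sequences and beat it for others. Strasser (1996) proved that superefficiency of this kind has probability tending to zero. He also restored the bound for permutation-invariant estimators along certain arrays of real nuisance parameters. Bickel and Klaassen (1986) obtain the bound under a regularity condition. The comparison between symmetrized products and i.i.d. mixtures, which underlies Strasser's second result, has been carried much further by Han and Niles-Weed (2024) and Liang and Han (2025).

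These results tell us when the mixture bound can be defended. They leave open what can be achieved at individual sequences if no symmetry is imposed. We answer this question for estimators that come with valid standard errors. Throughout, *uniformly* means uniformly in $\boldsymbol\eta\in\Lambda^n$ and in $\theta$ from compact subsets of $\Theta$.

**DEFINITION 1.1.** Let $\kappa_n$ be estimators and let $J_n$ be statistics whose values are positive definite matrices. Both may use an independent randomization. The sequence $(\kappa_n,J_n)$ is *calibrated* if
$$\mathscr L\big(\sqrt n\,J_n^{1/2}(\kappa_n-\theta)\,\big|\,P^n_{\theta,\boldsymbol\eta}\big)\to\mathscr N(0,\mathrm{Id})\qquad\text{uniformly.}$$
We call $J_n$ the *precision*.

We consider densities of the form
$$p_{\theta,\eta}=\exp\big(\eta^TS_\theta+h_\theta-\psi(\theta,\eta)\big),\qquad \eta\in\Lambda\subseteq\mathbb R^d. \tag{1.2}$$
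This class contains the common mean problem, the errors-in-variables model and the paired exponential model. If $l_{\theta,\eta}$ is the score for $\theta$, the conditional score is affine in $\eta$:
$$\tilde l_\eta:=l_{\theta,\eta}-E(l_{\theta,\eta}\mid S_\theta)=A_\theta\eta+B_\theta. \tag{1.3}$$
Its covariance matrix is the *conditional information*. We measure the error of an estimate $a$ of $\eta$ by the conditional covariance of $A_\theta(a-\eta)$ given $S_\theta$. Averaging over the sample gives a compound estimation problem in the sense of Robbins (1951). Our main result, Theorem 2.12, says roughly the following.

> **(1.4)** A precision $v_n(\theta,\boldsymbol\eta)$ can be guaranteed by a calibrated sequence if and only if, for known $\theta$, the vector $\boldsymbol\eta$ can be estimated with loss asymptotically at most the average conditional information minus $v_n(\theta,\boldsymbol\eta)$.

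The mixture bound corresponds to the best rule that applies one common function to each observation. Every improvement on that rule in the compound problem improves the estimation of $\theta$, and there is no other source of improvement. Theorems 3.2 and 4.2 draw two conclusions.

> **(1.5)** One calibrated sequence attains the mixture bound for all nuisance sequences. Whenever the block frequencies of the nuisance sequence approach those of a stationary process, it also attains a bound given by the two-sided smoothing error of that process. For ergodic processes this bound cannot be improved.

> **(1.6)** Let $p=1$ and let the $\eta_i$ be i.i.d. according to $\Gamma$. The sequences with empirical distribution near $\Gamma$ at which a calibrated sequence has mean precision at least $v$ have probability at most $e^{-nR(v)+o(n)}$. The exponent is sharp for $v$ below the conditional information, and it is positive exactly when $v$ exceeds the mixture information.

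The proof of (1.4) has three ingredients. First, a test whose asymptotic level is constant over all nuisance sequences cannot use the local information in the marginal law of the $S_\theta(X_i)$ (Theorem 5.4). Second, for *every* prior on $\Lambda^n$, the posterior covariance matrix of $\boldsymbol\eta$ has norm $o_P(n)$ (Theorem 5.1). This gives a mixed normal limit under arbitrary dependence among the $\eta_i$, and it makes the slope of an arbitrary conditional estimating equation estimable. Third, the minimax theorem turns statements about all priors into statements about all individual sequences.

**REMARK 1.7.** The conditional score is due to Lindsay (1982, 1983). The closest predecessor of the constructive half of (1.4) is Lindsay (1985), who gains efficiency by inserting shrinkage estimates of the $\eta_i$ into this score. Kumon and Amari (1984) derive bounds for additive estimating equations, and van der Vaart (1988) constructs estimators attaining the mixture bound. Gains from smoothly varying nuisance parameters are familiar in heteroscedastic regression [Carroll (1982)]. To our knowledge, the converse for all calibrated estimators, the construction from arbitrary compound rules, and Assertions 1.5 and 1.6 are new.

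Several tools are borrowed. Passing from a tangent cone to its span by analytic continuation goes back to van der Vaart (1989). Posterior decorrelation for general priors is usually proved after averaging over a perturbation of the observations [Montanari (2008), Barbier (2021)]; we need it without perturbation. Sliding window rules come from Gilliland and Hannan (1969) and Weissman et al. (2005). The coding argument in Section 4 is that of Wyner and Ziv (1976), in a form adapted from Li and Anantharam (2021).

**REMARK 1.8.** Our results do not contain those of Strasser (1996), who allows more general families and requires no standard errors. We use the sufficient statistic in (1.2) throughout, and we do not know the analogue of (1.4) without it. Conservative confidence procedures are not covered. The construction uses the minimax theorem and a randomization, and it gives neither an algorithm nor a rate of convergence.

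## 2. Efficiency bounds for arbitrary nuisance parameters

Let the sample space be standard Borel with a $\sigma$-finite measure $\mu$. Let $\Lambda\subseteq\mathbb R^d$ be compact and convex with nonempty interior. The following two conditions are assumed in the rest of the paper.

**CONDITION 2.1.** Formula (1.2) defines positive $\mu$-densities for $\eta$ in an open set $\Lambda_0\supseteq\Lambda$. Both $\psi$ and $(\theta,\eta)\mapsto\sqrt{p_{\theta,\eta}}\in L^2(\mu)$ are continuous on $\Theta\times\Lambda_0$. The latter map is differentiable in $\theta$, with jointly continuous derivative $\frac12 l_{\theta,\eta}\sqrt{p_{\theta,\eta}}$. For each $\theta$, the support of the law of $S_\theta$ has an interior point.

**CONDITION 2.2.** Equation (1.3) holds, and $A_\theta\sqrt{p_{\theta,\eta}}$ and $B_\theta\sqrt{p_{\theta,\eta}}$ are $L^2(\mu)$-continuous on $\Theta\times\Lambda$.

For a distribution $G$ on $\Lambda$, let $\eta\sim G$, $X\sim P_{\theta,\eta}$ and $\hat\eta=E(\eta\mid X)$. The *mixture information* is
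$$I_0(\theta,G)=E\big[\tilde l_{\hat\eta}(X)\tilde l_{\hat\eta}(X)^T\big].$$
If the support of $G$ has an interior point, this is the efficient information of the full mixture model [Lindsay (1983), van der Vaart (1988)]. A third condition is needed only to construct estimators.

**CONDITION 2.3.** There are estimators $\tilde\theta_n$ with $\sqrt n(\tilde\theta_n-\theta)=O_P(1)$ uniformly, and $I_0(\theta,G)$ is positive definite for all $\theta$ and $G$.

The conditional law of $X$ given $S_\theta$ does not depend on $\eta$. For $\mathbf a,\mathbf b\in\Lambda^n$ we may therefore define
$$Z(\mathbf a)=\frac1{\sqrt n}\sum_{i=1}^n\tilde l_{a_i}(X_i),\qquad
\langle\mathbf a,\mathbf b\rangle=\frac1n\sum_{i=1}^nE\big(\tilde l_{a_i}\tilde l_{b_i}^{\,T}\mid S_\theta\big)(X_i). \tag{2.4}$$
The dependence on $\theta$ is suppressed. Random arguments are substituted after the conditional expectation has been taken. The compound loss is the $p\times p$ matrix
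$$L(\mathbf a,\boldsymbol\eta)=\langle\mathbf a,\mathbf a\rangle-\langle\mathbf a,\boldsymbol\eta\rangle-\langle\boldsymbol\eta,\mathbf a\rangle+\langle\boldsymbol\eta,\boldsymbol\eta\rangle. \tag{2.5}$$
A *rule* $\boldsymbol\delta_{n,\theta}$ is a $\Lambda^n$-valued measurable function of $\mathbf S=(S_\theta(X_i))_{i\le n}$. Put
$$\tilde I(\theta,\eta)=E_{\theta,\eta}\tilde l_\eta\tilde l_\eta^{\,T},\qquad \tilde I_n=\frac1n\sum_{i=1}^n\tilde I(\theta,\eta_i).$$

Symmetric matrices are ordered as quadratic forms, and $\lambda_+(M)$ is the positive part of the largest eigenvalue of $M$. The notation $M_n\le M_n'+o_P(1)$ means $\lambda_+(M_n-M_n')\to0$ in probability.

**EXAMPLE 2.6.** Let $\Lambda$ be a compact interval in $(0,\infty)$. Each of the following models satisfies the three conditions, with $B_\theta=0$ and
$$L(\mathbf a,\boldsymbol\eta)=\frac1n\sum_i w_i(a_i-\eta_i)^2.$$

(a) *Errors in variables.* Here $X=(Y,Y')$ has independent components with laws $\mathscr N(\eta,1)$ and $\mathscr N(\theta\eta,1)$. Then $S_\theta=Y+\theta Y'$, $A_\theta=(Y'-\theta Y)/(1+\theta^2)$ and $w_i=1/(1+\theta^2)$. The compound problem is the normal means problem with squared error loss.

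(b) *Common mean.* Here $X$ consists of a fixed number of independent $\mathscr N(\theta,1/\eta)$ variables $Y_j$. Then $S_\theta=-\frac12\sum(Y_j-\theta)^2$, $A_\theta=\sum(Y_j-\theta)$ and $w_i=-2S_\theta(X_i)$.

(c) *Paired exponentials.* Here $Y,Y'$ are independent exponential variables with rates $\eta,\theta\eta$. Then $S_\theta=-(Y+\theta Y')$, $A_\theta=(Y-\theta Y')/(2\theta)$ and $w_i=S_\theta(X_i)^2/(12\theta^2)$.

Preliminary estimators are the ratio of the means, the grand mean, and the geometric mean of the ratios $Y/Y'$, respectively.

By a *Bayes sequence* we mean parameters $\theta_n\to\theta\in\Theta$ together with arbitrary priors $\pi_n$ on $\Lambda^n$. We draw $\boldsymbol\eta\sim\pi_n$ and then $\mathbf X\sim P^n_{\theta_n,\boldsymbol\eta}$, and evaluate (2.4) at $\theta_n$. The posterior mean $\mathbf m=E(\boldsymbol\eta\mid\mathbf X)$ is a rule. Let $\boldsymbol\eta'$ be a second draw from the posterior, independent of $\boldsymbol\eta$ given $\mathbf X$. Corollary 5.3 shows that
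$$E\big|\langle\mathbf a,\boldsymbol\eta\rangle-\langle\mathbf a,\mathbf m\rangle\big|\to0 \tag{2.7}$$
for all $\Lambda^n$-valued functions $\mathbf a=\mathbf a_n(\mathbf X,\boldsymbol\eta')$. Since $\langle\boldsymbol\eta,\boldsymbol\eta\rangle=\tilde I_n+o_P(1)$ by Lemma 6.1, expanding (2.5) gives
$$\tilde I_n-L(\mathbf a,\boldsymbol\eta)=\langle\mathbf m,\mathbf m\rangle-L(\mathbf a,\mathbf m)+o_P(1)\le\langle\mathbf m,\mathbf m\rangle+o_P(1), \tag{2.8}$$
with asymptotic equality for $\mathbf a=\mathbf m$.

**THEOREM 2.9.** *Assume Conditions 2.1 and 2.2. Every calibrated sequence satisfies*
$$J_n\le\langle\mathbf m,\mathbf m\rangle+o_P(1)$$
*along every Bayes sequence.*

PROOF. Suppose not. Then there are a unit vector $e$ and numbers $r\ge0$, $\varepsilon>0$, $\gamma>0$ such that, along a subsequence,
$$P\{e^TJ_ne\ge r+\varepsilon,\ q_n\le r\}\ge\gamma,\qquad q_n:=e^T\langle\mathbf m,\mathbf m\rangle e .$$
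Indeed, $\langle\mathbf m,\mathbf m\rangle$ is tight. Where $J_n$ has a large trace, a coordinate vector will do. Elsewhere a finite net of directions and levels suffices.

Let $\chi$ be the norm of a standard normal vector in $\mathbb R^p$. Choose $c>0$ with $P(\chi\ge c)+r/c^2\le\gamma/2$. Fix $s$ so large that $z=s\sqrt{r+\varepsilon}-c>0$, and let $\varphi_n$ be the indicator of
$$\sqrt n\,\big|J_n^{1/2}(\kappa_n-\theta_n+se/\sqrt n)\big|>z .$$
At the parameter $\theta_n-se/\sqrt n$, the level of this test tends to $\alpha=P(\chi>z)$, uniformly in $\boldsymbol\eta$. Put
$$Y_n=e^TZ(\mathbf m),\qquad N_n=e^TZ(\boldsymbol\eta)-Y_n,\qquad d_n=e^TL(\mathbf m,\boldsymbol\eta)e .$$
We have $\varphi_n=1$ if $e^TJ_ne\ge r+\varepsilon$ and $\sqrt n|J_n^{1/2}(\kappa_n-\theta_n)|<c$. Given $\mathbf S$, the variable $Y_n$ has mean zero and variance $q_n$. Pass to a subsequence along which $(\varphi_n,Y_n,q_n,d_n,N_n)$ converges in law to $(\varphi,Y,q,d_*,N)$. Chebyshev's inequality and the choice of $c$ give
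$$P\{\varphi=1,\ q\le r,\ Y\le c\}\ge\gamma/2. \tag{2.10}$$
By (2.8), $e^T\tilde I_ne=q_n+d_n+o_P(1)$. Hence Theorem 5.4, integrated over the prior, yields
$$E\big[\varphi\exp\big(-s(Y+N)-s^2(q+d_*)/2\big)\big]\le\alpha. \tag{2.11}$$

We claim that $N$ has law $\mathscr N(0,d_*)$ given $(\varphi,Y,q,d_*)$. For real $u,w$ put
$$\Delta_n=e^{iwd_n}\big(e^{iuN_n}-e^{-u^2d_n/2}\big).$$
Define $N_n',d_n',\Delta_n'$ in the same way from $\boldsymbol\eta'$. Given $(\mathbf S,\boldsymbol\eta,\boldsymbol\eta')$, the pair $(N_n,N_n')$ is asymptotically normal by Lemma 6.2. Its variances are $d_n,d_n'$, and its covariance is
$$e^T\big(\langle\boldsymbol\eta,\boldsymbol\eta'\rangle-\langle\mathbf m,\boldsymbol\eta'\rangle-\langle\boldsymbol\eta,\mathbf m\rangle+\langle\mathbf m,\mathbf m\rangle\big)e,$$
which is $o_P(1)$ by (2.7). Therefore
$$E|E(\Delta_n\mid\mathbf X)|^2=E\Delta_n\overline{\Delta_n'}\to0.$$
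The variables $\varphi_n,Y_n,q_n$ depend only on $\mathbf X$ and the independent randomization. Thus $E[\Delta_nf(\varphi_n,Y_n,q_n)]\to0$ for every bounded continuous $f$, which proves the claim.

Integrating out $N$ in (2.11) and using (2.10), we obtain
$$P\big(\chi>s\sqrt{r+\varepsilon}-c\big)\ \ge\ E\big[\varphi\, e^{-sY-s^2q/2}\big]\ \ge\ \frac\gamma2\,e^{-sc-s^2r/2}.$$
The outer inequality holds for all large $s$. But the logarithm of its left side is $-s^2(r+\varepsilon)/2+O(s)$, a contradiction. □

We call a sequence of symmetric matrices $v_n(\theta,\boldsymbol\eta)$ a *precision function* if it has two properties:

- On each compact subset of $\Theta$, its eigenvalues are bounded away from $0$ and $\infty$, uniformly in $n$ and $\boldsymbol\eta$.
- $v_n(\theta+s_n/\sqrt n,\boldsymbol\eta)-v_n(\theta,\boldsymbol\eta)\to0$ uniformly, for every bounded sequence $(s_n)$.

No regularity in $\boldsymbol\eta$ is required.

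**THEOREM 2.12.** *Assume Conditions 2.1–2.3. For a precision function $(v_n)$ the following are equivalent.*

*(a) There is a calibrated sequence with $J_n\ge v_n(\theta,\boldsymbol\eta)-o_P(1)$ uniformly.*

*(b) There are rules with $L(\boldsymbol\delta_{n,\theta},\boldsymbol\eta)\le\tilde I_n-v_n(\theta,\boldsymbol\eta)+o_P(1)$ uniformly.*

*(c) Along every Bayes sequence with finitely supported priors, $v_n(\theta_n,\boldsymbol\eta)\le\langle\mathbf m,\mathbf m\rangle+o_P(1)$.*

PROOF. Theorem 2.9 shows that (a) implies (c).

Assume (c). The loss $\lambda_+(L(\mathbf a,\boldsymbol\eta)-\tilde I_n+v_n)$ is convex in $\mathbf a$. By (2.8) and uniform integrability (Lemma 6.1), the Bayes risk of $\mathbf m$ for this loss tends to zero, uniformly over finitely supported priors and compact sets of $\theta$. Lemma 6.3 gives (b).

Assume (b). We first construct, for each $t\in\Theta$, an estimator for use near $t$. Evaluate (2.4) at $t$, and write
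$$\boldsymbol\delta=\boldsymbol\delta_{n,t},\qquad V=\langle\boldsymbol\delta,\boldsymbol\delta\rangle,\qquad D=\langle\boldsymbol\delta,\boldsymbol\eta\rangle.$$
The matrix $V$ is observable, but $D$ is not. Apply Lemma 6.3 to the convex loss $|\langle\boldsymbol\delta,\mathbf a\rangle-\langle\boldsymbol\delta,\boldsymbol\eta\rangle|$. By (2.7) there are rules $\boldsymbol\delta'$ such that $\hat D=\langle\boldsymbol\delta,\boldsymbol\delta'\rangle$ satisfies $\hat D-D=o_P(1)$ uniformly. Define
$$\kappa_{n,t}=t+n^{-1/2}\hat D^{-1}Z(\boldsymbol\delta),\qquad J_{n,t}=\hat D^TV^{-1}\hat D,$$
using $t$ and $\mathrm{Id}$ if an inverse does not exist.

By (b), under $P^n_{t,\boldsymbol\eta}$ we have
$$D+D^T-V\ge v_n(t,\boldsymbol\eta)-o_P(1).$$
In every weak limit, $D+D^T-V$ is therefore positive definite, so $D$ is invertible. So is $V$, because $Vu=0$ implies $u^TD=0$ by the Cauchy–Schwarz inequality. From $(\hat D-V)^TV^{-1}(\hat D-V)\ge0$ we get
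$$J_{n,t}\ge v_n(t,\boldsymbol\eta)-o_P(1). \tag{2.13}$$

Now let the true parameter be $\theta=t+s/\sqrt n$, where $t=t_n$ and $s=s_n$ converge and $\boldsymbol\eta=\boldsymbol\eta_n$ is arbitrary. By Lemma 6.1, the log-likelihood ratio with respect to $P^n_{t,\boldsymbol\eta}$ equals $s^T(Z(\boldsymbol\eta)+W)$ plus a bounded constant plus $o_P(1)$, where
$$W=\frac1{\sqrt n}\sum_{i=1}^n(l_{t,\eta_i}-\tilde l_{\eta_i})(X_i) \tag{2.14}$$
is a function of $\mathbf S$.

Take a joint weak limit of $(V,D,W,Z(\boldsymbol\delta),Z(\boldsymbol\eta))$ under $P^n_{t,\boldsymbol\eta}$, along a subsequence on which the average information matrices converge. By Lemma 6.2, given the first three components, the last two are centered normal. The covariance of $Z(\boldsymbol\delta)$ is $V$ and the cross covariance is $D$. By Le Cam's third lemma, the conditional limit law of $Z(\boldsymbol\delta)$ under $P^n_{\theta,\boldsymbol\eta}$ is $\mathscr N(Ds,V)$. Consequently,
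$$\sqrt n\,J_{n,t}^{1/2}(\kappa_{n,t}-\theta)=J_{n,t}^{1/2}\hat D^{-1}\big(Z(\boldsymbol\delta)-\hat Ds\big)\to\mathscr N(0,\mathrm{Id}).$$
By contiguity, (2.13) holds under $P^n_{\theta,\boldsymbol\eta}$, and $v_n(t,\boldsymbol\eta)$ may be replaced by $v_n(\theta,\boldsymbol\eta)$.

Both conclusions thus hold uniformly for $\sqrt n|t-\theta|\le M$, for every fixed $M$. By a diagonal argument they hold uniformly for $\sqrt n|t-\theta|\le\sqrt p\,M_n$, where the integers $M_n$ tend to infinity slowly enough.

It remains to choose $t$. We use Le Cam's discretization with a randomly shifted grid. Let $\xi$ be uniform on $\{0,\dots,M_n-1\}^p$ and independent of the data. Partition $\mathbb R^p$ into the cubes
$$n^{-1/2}\big(\xi+M_nk+[0,M_n)^p\big),\qquad k\in\mathbb Z^p,$$
and let $t(\theta)$ be the lower corner of the cube containing $\theta$. For every $c$,
$$P\{t(\tilde\theta_n)\ne t(\theta)\}\le P\{\sqrt n|\tilde\theta_n-\theta|>c\}+p(c+1)/M_n .$$
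Hence $t(\tilde\theta_n)=t(\theta)$ with probability tending to one uniformly. Since $t(\theta)$ is independent of the data, the pair $(\kappa_{n,t},J_{n,t})$ with $t=t(\tilde\theta_n)$ satisfies (a). It may be defined arbitrarily when $t\notin\Theta$. □

By (c), for $p=1$ the maximum of two attainable precision functions is attainable. Thus gains made by two different estimators never have to be traded against each other.

The converse half of Theorem 2.12 also holds when the precision remains random in the limit.

**COROLLARY 2.15.** *Assume Conditions 2.1 and 2.2. For every calibrated sequence there are rules such that*
$$J_n\le\tilde I_n-L(\boldsymbol\delta_{n,\theta},\boldsymbol\eta)+o_P(1)\qquad\text{uniformly.}$$

PROOF. Theorem 2.9 with point priors gives $J_n\le\tilde I_n+o_P(1)$ uniformly. We may therefore replace $J_n$ by zero whenever its operator norm exceeds $1+\max_\eta\|\tilde I(\theta,\eta)\|$. Now apply Lemma 6.3 to the loss $\lambda_+(L(\mathbf a,\boldsymbol\eta)-\tilde I_n+J_n)$. The Bayes risks of $\mathbf m$ tend to zero by Theorem 2.9, (2.8) and uniform integrability. □

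## 3. Nonrandom nuisance parameters with serial structure

Let $G$ be a distribution of $(\eta_{-k},\dots,\eta_k)$. Given these values, draw independent $X_j\sim P_{\theta,\eta_j}$, and put $\hat\eta^{(k)}=E(\eta_0\mid X_{-k},\dots,X_k)$. Define
$$I_k(\theta,G)=E\big[\tilde l_{\hat\eta^{(k)}}(X_0)\,\tilde l_{\hat\eta^{(k)}}(X_0)^T\big]. \tag{3.1}$$

Let $\nu$ be a stationary distribution on $\Lambda^{\mathbb Z}$ with block marginals $\nu_k$. The variables $\tilde l_{\hat\eta^{(k)}}(X_0)$ form an $L^2$-bounded martingale in $k$. Hence $I_k(\theta,\nu_k)$ increases to a limit $I_\infty(\theta,\nu)$. This limit is given by (3.1) with the smoother $\hat\eta^{(\infty)}=E(\eta_0\mid X_j,\ j\in\mathbb Z)$.

For $\boldsymbol\eta\in\Lambda^n$ let $G_{nk}$ be the empirical distribution of the blocks $(\eta_{i-k},\dots,\eta_{i+k})$, with indices taken modulo $n$. We say that a triangular array *generates* $\nu$ if $G_{nk}\to\nu_k$ weakly for every $k$. By compactness, every array generates some stationary distribution along a subsequence. If $\nu$ is ergodic, $\nu$-almost every sequence generates $\nu$.

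**THEOREM 3.2.** *Assume Conditions 2.1–2.3.*

*(i) There is one calibrated sequence such that, for every $k\ge0$,*
$$J_n\ge I_k(\theta,G_{nk})-o_P(1)\qquad\text{uniformly.}$$
*In particular, $J_n\ge I_\infty(\theta,\nu)-o_P(1)$ along every array generating $\nu$.*

*(ii) Let the nuisance parameters be drawn from a stationary ergodic $\nu$. Then every calibrated sequence satisfies $J_n\le I_\infty(\theta,\nu)+o_P(1)$ under the joint law, for every $\theta$.*

PROOF. (i) Fix $k$. Let $\rho_k(\theta,G,G')$ be the expected loss matrix for estimating $\eta_0$ when the posterior mean is computed under $G$ but the block is drawn from $G'$. It is continuous by Lemma 6.4, and
$$I_k(\theta,G)=\int\tilde I(\theta,\eta_0)\,dG-\rho_k(\theta,G,G).$$
Thus $v_n=I_k(\theta,G_{nk})$ is a precision function, since it is at least $I_0(\theta,G_{n0})$. We verify condition (c) of Theorem 2.12.

Let $\boldsymbol\delta^G$ apply the posterior mean under $G$ to each window of observations. Given $\boldsymbol\eta$, the summands of its loss are uniformly integrable and cyclically $2k$-dependent. Therefore
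$$L(\boldsymbol\delta^G,\boldsymbol\eta)=\rho_k(\theta,G,G_{nk})+o_P(1)\qquad\text{uniformly.}$$
Given $\varepsilon>0$ and a compact set of $\theta$, there is a finite set of distributions with the following property. Every $G'$ has a partner $G$ in this set for which
$$\rho_k(\theta,G,G')\le\rho_k(\theta,G',G')+\varepsilon\,\mathrm{Id}.$$
Apply (2.8) to these finitely many rules. Along every Bayes sequence in the compact set we obtain
$$I_k(\theta_n,G_{nk})\le\langle\mathbf m,\mathbf m\rangle+\varepsilon\,\mathrm{Id}+o_P(1).$$
This proves (c).

Theorem 2.12 now gives a calibrated sequence for each $k$. At sample size $n$ use the one with index $k_n$, where $k_n\to\infty$ slowly enough that its error terms still vanish uniformly. Since $I_k(\theta,G_{nk})$ increases with $k$, (i) follows.

(ii) Use the first $n$ coordinates of $\nu$ as prior. Put $m_i^\infty=E(\eta_i\mid X_j,\ j\in\mathbb Z)$. For $k<i\le n-k$,
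$$E|m_i-m_i^\infty|^2\le E|\hat\eta^{(k)}-\hat\eta^{(\infty)}|^2 .$$
Hence $n^{-1}E|\mathbf m-\mathbf m^\infty|^2\to0$. By uniform integrability, $\langle\mathbf m,\mathbf m\rangle-\langle\mathbf m^\infty,\mathbf m^\infty\rangle=o_P(1)$. The process $(\eta_i,X_i)$ is ergodic, being a factor of the product of $\nu$ and an i.i.d. process. Thus $\langle\mathbf m^\infty,\mathbf m^\infty\rangle\to I_\infty(\theta,\nu)$, and Theorem 2.9 applies. □

**REMARK 3.3.** The gain $I_\infty-I_0$ is the second moment matrix of $A_\theta(X_0)(\hat\eta^{(\infty)}-\hat\eta^{(0)})$. It vanishes for i.i.d. nuisance parameters. In Example 2.6 it is positive as soon as the other observations affect the posterior mean of $\eta_0$.

At the other extreme, let $\nu$ be finitely valued with entropy rate zero. Writing $\mathsf I$ for mutual information and $\mathsf H$ for entropy, we have
$$n\,\mathsf I(\eta_0;X_0\mid X_j,\ j<0)\le\sum_{i=1}^n\mathsf I(\eta_i;X_i\mid X_1,\dots,X_{i-1})\le\mathsf H(\eta_1,\dots,\eta_n)=o(n).$$
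So the past observations determine $P_{\theta,\eta_0}$, and hence $\eta_0$; compare Furstenberg (1967). Along every array generating such a $\nu$, the estimator of Theorem 3.2 attains the whole conditional information.

## 4. The probability of superefficiency for random nuisance parameters

Let $p=1$. Fix $\theta$ and a distribution $\Gamma$ on $\Lambda$, and put $\tilde I_\Gamma=\int\tilde I(\theta,\eta)\,\Gamma(d\eta)$. For a prior $G$ on $\Lambda$, let $Q_G$ be the law of one observation and let $G(\cdot\mid x)$ be the posterior. With KL denoting relative entropy, put
$$c(G)=\int\mathrm{KL}\big(G(\cdot\mid x)\,\|\,\Gamma(\cdot\mid x)\big)\,Q_G(dx).$$
For $v<\tilde I_\Gamma$ define
$$R(v)=\inf\{Ec(G):\ EG=\Gamma,\ EI_0(\theta,G)\ge v\}, \tag{4.1}$$
where $G$ runs through the random probability measures on $\Lambda$.

Such a $G$ is the conditional law of $\eta$ given a variable $U$ that is independent of $X$ given $\eta$. Then $Ec(G)=\mathsf I(U;\eta\mid X)$, and $\tilde I_\Gamma-EI_0(\theta,G)$ is the least expected loss in estimating $\eta$ from $(U,X)$. So $R(v)$ is the Wyner–Ziv function for our loss, at distortion $\tilde I_\Gamma-v$.

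Let $T_n$ be the set of $\boldsymbol\eta$ for which $G_{n0}$ is within $\varepsilon_n$ of $\Gamma$ in a metric for weak convergence. Here $\varepsilon_n\to0$ so slowly that, for $\Gamma^{\mathbb N}$-almost every sequence, the initial segment lies in $T_n$ for all large $n$. The *mean precision* is
$$j_n(\boldsymbol\eta)=E_{\theta,\boldsymbol\eta}\min(J_n,C),$$
where $C>\max_\eta\tilde I(\theta,\eta)$ is fixed. By Corollary 2.15, the choice of $C$ is asymptotically irrelevant.

**THEOREM 4.2.** *Assume Conditions 2.1–2.3, and let $p=1$ and $v<\tilde I_\Gamma$.*

*(i) $R(v)$ is finite, and it is positive if and only if $v>I_0(\theta,\Gamma)$.*

*(ii) Every calibrated sequence satisfies*
$$\limsup_{n\to\infty}\frac1n\log\Gamma^n\{\boldsymbol\eta\in T_n:\ j_n(\boldsymbol\eta)\ge v\}\le-R(v).$$

*(iii) For every $\varepsilon>0$ there is a calibrated sequence for which the corresponding lower limit is at least $-R(v)-\varepsilon$, and which satisfies $J_n\ge I_0(\theta',G_{n0})-o_P(1)$ uniformly in $(\theta',\boldsymbol\eta)$.*

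PROOF. (i) The function $I_0(\theta,\cdot)$ is continuous and equals $\tilde I(\theta,\eta)$ at the point mass at $\eta$. Taking for $U$ a fine finite quantization of $\eta$ shows that $R(v)<\infty$. As $R$ is convex, it is continuous for $v<\tilde I_\Gamma$.

For each $x$, the posterior $G(\cdot\mid x)$ and the mixture density at $x$ are weakly continuous in $G$. By lower semicontinuity of relative entropy and Fatou's lemma, $c$ is lower semicontinuous. So the infimum in (4.1) is attained, by compactness. Since the densities are positive, $c(G)=0$ holds only for $G=\Gamma$. This proves (i).

(ii) Let $\mathcal M_n$ be the set in question. We need only consider those $n$ for which it has positive probability. Use the prior $\pi_n=\Gamma^n(\cdot\mid \mathcal M_n)$, and let $G_i$ be the conditional law of $\eta_i$ given $(X_j)_{j\ne i}$. The chain rule and superadditivity of relative entropy with respect to a product measure give
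$$-\log\Gamma^n(\mathcal M_n)=\mathrm{KL}(\pi_n\|\Gamma^n)\ge E\,\mathrm{KL}\Big(\pi_n(\cdot\mid\mathbf X)\,\Big\|\,\bigotimes_i\Gamma(\cdot\mid X_i)\Big)\ge\sum_{i=1}^nEc(G_i).$$
On the other hand, Theorem 2.9 gives
$$v\le E\langle\mathbf m,\mathbf m\rangle+o(1)=\frac1n\sum_{i=1}^nEI_0(\theta,G_i)+o(1).$$
Choose $i$ uniformly at random. The mean of $G_i$ is then $\int G_{n0}\,d\pi_n$, which tends to $\Gamma$. Hence every limit point in law of $G_i$ is feasible in (4.1). Lower semicontinuity of $c$ proves (ii).

(iii) Put $\gamma=\varepsilon/4$. By continuity of $R$ there is a variable $U$ such that
$$v':=EI_0(\theta,G_U)>v,\qquad r:=\mathsf I(U;\eta\mid X)<R(v)+\gamma,$$
where $G_U$ is the law of $\eta$ given $U$. We may take $U$ with finite range $\mathcal U$. Indeed, quantizing $U$ does not increase $r$, and fine quantization changes $v'$ arbitrarily little, by martingale convergence. Let $w(u\mid\eta)$ and $\bar w(u\mid x)$ be the conditional probabilities of $U$ given $\eta$ and given $X$. Write $w^n,\bar w^n$ for their products.

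Take independent standard exponential variables $E_{\mathbf u}$, $\mathbf u\in\mathcal U^n$. Independently, assign each $\mathbf u$ at random to one of $N=\lceil e^{n(r+3\gamma)}\rceil$ bins. Let $\mathbf u(\boldsymbol\eta)$ minimize $E_{\mathbf u}/w^n(\mathbf u\mid\boldsymbol\eta)$. The minimizer has law $w^n(\cdot\mid\boldsymbol\eta)$, and the minimum is standard exponential. For $\boldsymbol\eta\sim\Gamma^n$ the triples $(u_i(\boldsymbol\eta),\eta_i,X_i)$ are therefore i.i.d.

Consider the list
$$\{\mathbf u:\ E_{\mathbf u}\le e^{n(r+2\gamma)}\bar w^n(\mathbf u\mid\mathbf X)\}.$$
It contains $\mathbf u(\boldsymbol\eta)$ with probability tending to one, by the law of large numbers for $\log(w/\bar w)$, whose mean is $r$. Its expected size is at most $e^{n(r+2\gamma)}$, since $\mathbf X$ is independent of the $E_{\mathbf u}$. Hence the probability that another member of the list shares the bin of $\mathbf u(\boldsymbol\eta)$ is at most $e^{-n\gamma}$.

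We can therefore fix the $E_{\mathbf u}$ and the bins so that two statements hold uniformly on a subset of $T_n$ of probability at least $1/2$, for large $n$:

- $\mathbf u(\boldsymbol\eta)$ is recovered from $\mathbf X$ and its bin with $P^n_{\theta,\boldsymbol\eta}$-probability tending to one;
- the empirical law of the pairs $(u_i(\boldsymbol\eta),\eta_i)$ tends to the law of $(U,\eta)$.

Some bin carries a part $\mathcal M_n$ of this subset with $\Gamma^n(\mathcal M_n)\ge1/(2N)$. On $\mathcal M_n$, the vector $\mathbf u(\boldsymbol\eta)$ can be recovered from $\mathbf X$ alone. By contiguity this remains true for $\sqrt n|\theta'-\theta|\le b_n$, if $b_n\to\infty$ slowly enough.

Let $a_i$ be the posterior mean of $\eta$ given $X_i$, at parameter $\theta'$, under the prior $G_u$ belonging to the recovered $u_i$. By Lemma 6.4 and the law of large numbers,
$$\tilde I_n-L(\mathbf a,\boldsymbol\eta)\to v'$$
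in probability, uniformly for these $\theta'$ and $\boldsymbol\eta\in \mathcal M_n$. By (2.8) and the proof of Theorem 3.2, the precision function
$$v_n(\theta',\boldsymbol\eta)=\max\Big\{I_0(\theta',G_{n0}),\ v'\,1_{\mathcal M_n}(\boldsymbol\eta)\big(1-\sqrt n|\theta'-\theta|/b_n\big)^+\Big\}$$
satisfies condition (c) of Theorem 2.12. The resulting calibrated sequence has $j_n\ge v$ on $\mathcal M_n$ for large $n$. Finally, $r+3\gamma<R(v)+\varepsilon$. □

Strasser [(1996), Remark 1.9] points out that his results do not apply to fixed realizations of a random sequence. For calibrated estimators the exponential bound does give such a statement.

**COROLLARY 4.3.** *Assume Conditions 2.1–2.3 and $p=1$. For every calibrated sequence and $\Gamma^{\mathbb N}$-almost every $(\eta_i)$,*
$$\limsup_{n\to\infty}j_n(\eta_1,\dots,\eta_n)\le I_0(\theta,\Gamma).$$

PROOF. If $I_0(\theta,\Gamma)=\tilde I_\Gamma$, use Corollary 2.15. Otherwise apply Theorem 4.2 and the Borel–Cantelli lemma to each rational $v$ between these two numbers. □

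## 5. Posterior covariances and similar tests

This section proves the two facts on which Section 2 rests. The letter $C$ denotes constants that do not depend on $n$ or on the prior.

**THEOREM 5.1.** *Along every Bayes sequence, the Hilbert–Schmidt norm of the posterior covariance matrix satisfies*
$$E\,\|\operatorname{Cov}(\boldsymbol\eta\mid\mathbf X)\|_{HS}^2=o(n^2).$$

PROOF. Choose finitely many points $y_1,\dots,y_r\in\Lambda_0$ whose convex hull contains $\Lambda$. By (1.2), for $\eta\in\Lambda$ and $t$ in a compact set,
$$C^{-1}\min_kp_{t,y_k}\le p_{t,\eta}\le C\max_kp_{t,y_k}. \tag{5.2}$$
The integral of the minimum is positive and continuous in $t$. Normalizing it, we obtain probability measures $\tau_n$ with $\tau_n\le CP_{\theta_n,\eta}$ for all $\eta\in\Lambda$.

In the first step we show that a typical observation has little influence on $\mathbf m$. Let $\mathbf X_{-j}$ be the sample without $X_j$, and put $\mathbf m^j=E(\boldsymbol\eta\mid\mathbf X_{-j})$. Let $\mathbf X^j$ be the sample with $X_j$ replaced by an independent draw from $\tau_n$. Since $\mathbf m^j$ is the best predictor of $\boldsymbol\eta$ from $\mathbf X^j$,
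$$\begin{aligned}
E|\mathbf m-\mathbf m^j|^2&=E|\boldsymbol\eta-\mathbf m^j|^2-E|\boldsymbol\eta-\mathbf m|^2\\
&\le E|\boldsymbol\eta-\mathbf m(\mathbf X^j)|^2-E|\boldsymbol\eta-\mathbf m(\mathbf X)|^2=E\big[|\boldsymbol\eta-\mathbf m|^2\zeta_j\big],
\end{aligned}$$
where $\zeta_j=(d\tau_n/dP_{\theta_n,\eta_j})(X_j)-1$. Given $\boldsymbol\eta$, the $\zeta_j$ are independent, centered and bounded. Since $|\boldsymbol\eta-\mathbf m|^2\le Cn$, summation gives
$$\sum_jE|\mathbf m-\mathbf m^j|^2\le Cn^{3/2},\qquad\text{hence}\qquad n^{-3/2}\sum_jE|\mathbf m-\mathbf m^j|\le Cn^{-1/4}.$$

In the second step we pass from observations to nuisance parameters. For continuous $F$ on $\Lambda$ define the seminorm
$$\Delta_n(F)=n^{-3/2}\sum_jE\big|E\big((\boldsymbol\eta-\mathbf m^j)F(\eta_j)\mid\mathbf X_{-j}\big)\big|\le C\|F\|_\infty .$$
Suppose that $F(\eta)=\int u\,dP_{\theta_n,\eta}$ with $u$ bounded. Then the inner conditional expectation equals $E((\mathbf m-\mathbf m^j)u(X_j)\mid\mathbf X_{-j})$, so $\Delta_n(F)\le C\|u\|_\infty n^{-1/4}$. Replacing $\theta_n$ by its limit $\theta$ changes $F$ by $o(1)$ in the supremum norm.

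The functions $\eta\mapsto\int u\,dP_{\theta,\eta}$ are dense among the continuous functions on $\Lambda$. Indeed, if a signed measure $\sigma$ annihilates them, then
$$z\mapsto\int e^{\eta^Tz-\psi(\theta,\eta)}\,\sigma(d\eta)$$
vanishes on the support of the law of $S_\theta$. That support contains an open set, so $\sigma=0$. We conclude that $\Delta_n(F)\to0$ for every continuous $F$.

In the last step we restore the observation $X_j$. Let $f$ be a coordinate function on $\Lambda$. Bayes' formula gives
$$E\big|E\big((\boldsymbol\eta-\mathbf m^j)f(\eta_j)\mid\mathbf X\big)\big|=\int E\big|E\big((\boldsymbol\eta-\mathbf m^j)f(\eta_j)p_{\theta_n,\eta_j}(x)\mid\mathbf X_{-j}\big)\big|\,\mu(dx).$$
Sum over $j$ and divide by $n^{3/2}$. Replacing $p_{\theta_n,\eta_j}$ by $p_{\theta,\eta_j}$ in the integrand costs $o(1)$. What remains is $\int\Delta_n(F_x)\,\mu(dx)$ with $F_x(\eta)=f(\eta)p_{\theta,\eta}(x)$. This tends to zero by (5.2) and dominated convergence.

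By the first step we may replace $\mathbf m^j$ by $\mathbf m$ on the left side. Thus the expected sum of the Euclidean norms of the columns of $\operatorname{Cov}(\boldsymbol\eta\mid\mathbf X)$ is $o(n^{3/2})$. Each column has norm at most $C\sqrt n$, and the assertion follows. □

**COROLLARY 5.3.** *Relation (2.7) holds along every Bayes sequence.*

PROOF. Each entry of the difference in (2.7) has the form $n^{-1}\sum_ig_i^T(\eta_i-m_i)$. Here $g_i$ is a function of $(\mathbf X,\boldsymbol\eta')$ and $|g_i|\le CH(X_i)$, with $H$ as in Lemma 6.1. For large $M$, the terms with $H(X_i)>M$ contribute arbitrarily little in mean. Given $(\mathbf X,\boldsymbol\eta')$, the contribution of the other terms has second moment at most $CM^2n^{-1}\|\operatorname{Cov}(\boldsymbol\eta\mid\mathbf X)\|_{HS}$. Apply Theorem 5.1. □

**THEOREM 5.4.** *Let $\theta_n\to\theta$, $s\in\mathbb R^p$ and $\theta_n'=\theta_n+s/\sqrt n$. Let $\varphi_n$ be tests with*
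$$\sup_{\boldsymbol\eta}|E_{\theta_n',\boldsymbol\eta}\varphi_n-\alpha|\to0.$$
*Evaluate $Z$ and $\tilde I_n$ at $\theta_n$. Then, for every $M>0$,*
$$\limsup_{n\to\infty}\ \sup_{\boldsymbol\eta}\ E_{\theta_n,\boldsymbol\eta}\Big[\varphi_n\min\big\{M,\ \exp\big(s^TZ(\boldsymbol\eta)-\tfrac12s^T\tilde I_ns\big)\big\}\Big]\le\alpha .$$

PROOF. Fix $\varepsilon>0$ and an array $\boldsymbol\eta=\boldsymbol\eta_n$. For $y\in\Lambda$ close to $\eta$, the function $p_{t,y}/\sqrt{p_{t,\eta}}$ is a continuous scalar multiple of $\sqrt{p_{t,2y-\eta}}$. It therefore belongs to $L^2(\mu)$ and depends continuously on $(t,\eta)$.

The points of $\Lambda$ close to $\eta$ form a set with nonempty interior. By completeness of exponential families, the corresponding functions $p_{\theta,y}/p_{\theta,\eta}-1$ span a dense subspace of the centered functions of $S_\theta$ in $L^2(P_{\theta,\eta})$. In particular, a finite linear combination of them approximates $s^T(l_{\theta,\eta}-\tilde l_\eta)$ with error less than $\varepsilon$. By continuity, the same points and coefficients work in a neighborhood of $(\theta,\eta)$.

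Cover $\Lambda$ by finitely many such neighborhoods, and separate the positive from the negative coefficients. We obtain functions
$$k_i^\pm(t)=\sum_jc_{ij}^\pm\Big(\frac{p_{t,y_{ij}}}{p_{t,\eta_i}}-1\Big),\qquad c_{ij}^\pm\ge0,$$
whose points and coefficients come from a fixed finite list. For large $n$, the variables $Y^\pm=n^{-1/2}\sum_ik_i^\pm(\theta_n)(X_i)$ satisfy
$$E_{\theta_n,\boldsymbol\eta}(s^TW-Y^++Y^-)^2\le\varepsilon^2,$$
where $W$ is given by (2.14) at $\theta_n$.

For $u_+,u_-\ge0$ consider the product measure with factor densities
$$p_{\theta_n',\eta_i}\Big(1+\frac{u_+k_i^+(\theta_n')+u_-k_i^-(\theta_n')}{\sqrt n}\Big).$$
For large $n$ it is a mixture of measures $P^n_{\theta_n',\mathbf y}$ with $\mathbf y\in\Lambda^n$. So the expectation of $\varphi_n$ under it tends to $\alpha$.

The squares of the $k_i^\pm$ are uniformly integrable, by the argument in Lemma 6.1. Expanding the square root of each factor, we see that this lemma applies relative to $P^n_{\theta_n,\boldsymbol\eta}$. The linear term of the log-likelihood ratio is
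$$Y_u=s^T(Z(\boldsymbol\eta)+W)+u_+Y^++u_-Y^- .$$
Take any subsequence along which $(\varphi_n,Z(\boldsymbol\eta),W,Y^+,Y^-)$ converges in law and the covariance matrix of the last four components converges. Their limit is centered normal. Keeping the notation for the limits, we have by contiguity
$$E\big[\varphi\exp(Y_u-\tfrac12\operatorname{Var}Y_u)\big]=\alpha\qquad\text{for }u_+,u_-\ge0 .$$
The left side is real analytic in $u\in\mathbb R^2$, so the identity holds for all $u$.

At $u=(-1,1)$ we have $\|Y_u-s^TZ\|_2\le\varepsilon$. By Pinsker's inequality, the normalized exponentials of these two jointly normal variables differ by at most $\varepsilon$ in $L^1$. Hence
$$E\big[\varphi\exp(s^TZ-\tfrac12\operatorname{Var}s^TZ)\big]\le\alpha+\varepsilon.$$
The truncated expectations in the theorem converge along the subsequence to a number no larger than this. Since the array and $\varepsilon$ were arbitrary, the proof is complete. □

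## 6. Auxiliary lemmas

Put $H=E(|A_\theta|^2+|B_\theta|^2\mid S_\theta)$. All the matrices $\langle\mathbf a,\mathbf b\rangle$ are bounded in norm by $Cn^{-1}\sum_iH(X_i)$.

**LEMMA 6.1.** *(i) For $\theta$ in a compact set and $\eta\in\Lambda$, the variables $|l_{\theta,\eta}|^2$, $|A_\theta|^2$, $|B_\theta|^2$ and $H$ are uniformly integrable under $P_{\theta,\eta}$. In particular, $\langle\boldsymbol\eta,\boldsymbol\eta\rangle-\tilde I_n\to0$ in mean, uniformly.*

*(ii) Let probability densities satisfy*
$$\sqrt{q_{ni}}=\Big(1+\frac{g_{ni}}{2\sqrt n}\Big)\sqrt{p_{ni}}+o(n^{-1/2})$$
*in $L^2(\mu)$, uniformly in $i\le n$. Suppose that under $p_{ni}$ the $g_{ni}$ are centered and have uniformly integrable squares. Then the two products are mutually contiguous, and their log-likelihood ratio is*
$$\frac1{\sqrt n}\sum_ig_{ni}(X_i)-\frac1{2n}\sum_iEg_{ni}^2+o_P(1).$$

PROOF. Suppose that $\sqrt{p_t}>0$ and $f_t\sqrt{p_t}$ are $L^2$-continuous on a compact metric space. If $t_n\to t$, then $f_{t_n}^2p_{t_n}\to f_t^2p_t$ in $L^1$ and $f_{t_n}\to f_t$ in $p_t$-probability. Hence
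$$\int_{|f_{t_n}|>M_n}f_{t_n}^2p_{t_n}\,d\mu\to0$$
whenever $M_n\to\infty$. This is uniform integrability, which conditioning preserves. The weak law of large numbers gives the rest of (i). Part (ii) is the standard LAN expansion for triangular arrays; see Strasser [(1985), Corollary 74.4, and (1996), Theorem 4.9]. □

**LEMMA 6.2.** *Along a Bayes sequence, let $\mathbf a^1,\dots,\mathbf a^r$ be $\Lambda^n$-valued functions of $(\mathbf S,\boldsymbol\eta,\boldsymbol\eta')$. Given these three variables, the characteristic function of $(Z(\mathbf a^1),\dots,Z(\mathbf a^r))$ differs at each point by $o_P(1)$ from that of the centered normal law with covariance blocks $\langle\mathbf a^j,\mathbf a^k\rangle$.*

PROOF. By sufficiency, the $X_i$ are conditionally independent, each with its conditional law given $S_{\theta_n}(X_i)$. The summands are conditionally centered, and their total covariances are the stated matrices, which are tight. They are bounded by $Cn^{-1/2}(|A_{\theta_n}|+|B_{\theta_n}|)(X_i)$. By Lemma 6.1, the conditional Lindeberg sums tend to zero in mean. □

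**LEMMA 6.3.** *Fix $n$ and $\theta$. Let $w(\boldsymbol\eta,\mathbf a)\ge0$ be a loss, possibly depending on the data, which is convex and continuous in $\mathbf a\in\Lambda^n$ and has finite risks. Then*
$$\min_{\boldsymbol\delta}\sup_{\boldsymbol\eta}E_{\theta,\boldsymbol\eta}w(\boldsymbol\eta,\boldsymbol\delta)=\sup_\pi\min_{\boldsymbol\delta}\int E_{\theta,\boldsymbol\eta}w(\boldsymbol\eta,\boldsymbol\delta)\,\pi(d\boldsymbol\eta),$$
*where $\boldsymbol\delta$ runs through the rules and $\pi$ through the finitely supported priors.*

PROOF. The measures $P^n_{\theta,\boldsymbol\eta}$ are mutually equivalent. The rules form a convex, weakly compact subset of the $L^2$-space of any one of them. Each risk is convex and, by Fatou's lemma, lower semicontinuous in norm. It is therefore weakly lower semicontinuous. The minimax theorem of Fan (1953) applies. □

**LEMMA 6.4.** *The function $\rho_k(\theta,G,G')$ of Section 3 is jointly continuous, with the weak topology for $G$ and $G'$.*

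PROOF. Let $(\theta_n,G_n,G_n')\to(\theta,G,G')$. The numerator and denominator in Bayes' formula converge in $L^1(\mu^{2k+1})$, and the limiting denominator is positive. So the posterior means $\hat\eta_n$ converge in measure on sets of finite measure. They are also bounded. If the blocks $\mathbf y_n$ converge, it follows from Conditions 2.1 and 2.2 that
$$A_{\theta_n}(x_0)\big(\hat\eta_n(\mathbf x)-y_{n0}\big)\prod_{j=-k}^k\sqrt{p_{\theta_n,y_{nj}}(x_j)}$$
converges in $L^2$. Thus the risk at a fixed block converges uniformly to a continuous function of the block. Integration with respect to $G_n'$ completes the proof. □
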